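# Characterizing Relaxations of the Stabilization Problem via Positive Real Substitutions

Claude

*Autonomous unpublished manuscript*

***Abstract*—Discounting methods for model-free stabilization rely on the fact that every gain that stabilizes $(A,B)$ also stabilizes $(A-\alpha I,B)$ for $\alpha\ge0$. We ask which other linear time-invariant systems have this property. For state feedback with at least two independent inputs, we prove that such a system, whatever its order, either has zero transfer function or is obtained by replacing every integrator of the plant with the same passive element. Among systems of the original order, discounting is therefore the only nontrivial relaxation, up to a change of time scale. The characterization extends to static output feedback for every minimal plant with $n$ states, $m$ inputs, and $p$ outputs such that $m+p\ge n+2$, and this threshold is sharp. For state feedback, we also show that a deviation of size $\epsilon$ from discounting is exposed by a gain of norm $O(\epsilon^{-1/(m-1)})$. Single-input plants behave differently. We determine all their differentiable nested families for $n\ge5$ and show that the admissible velocities form a cone of dimension 14, independently of $n$.**

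***Index Terms*—Discounting, Hurwitz polynomials, model-free control, pole placement, positive real functions, stabilizing feedback gains.**

## I. Introduction

Policy gradient methods for the infinite-horizon linear quadratic regulator (LQR) must start from a stabilizing gain. A successful way to find one is to stabilize an easier system first and then deform it into the plant. Discounted costs provide such a deformation in discrete time [1]–[4], including under output feedback [5]. In continuous time, Ozaslan, Mohammadi, and Jovanović [6] used the damped systems $(A-\alpha I,B)$ of [7] and proved finite termination.

The construction in [6] is organized around an inclusion: the set $\mathcal S_\alpha$ of gains that stabilize the damped system contains the set $\mathcal S$ of gains that stabilize the plant. The easier problem thus discards no solution of the original one. Many other modifications also seem to make stabilization easier, such as weaker gravity, more friction, stronger actuators, or the removal of fast modes. This raises the question of *which systems are stabilized by every gain that stabilizes a given plant*.

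In this letter, we answer this question for all multi-input state-feedback problems and for a range of output-feedback problems. The answer consists of the positive real changes of the frequency variable, of which the discount $s\mapsto s+\alpha$ is the simplest. These substitutions do not depend on the plant. Hence, knowing the model provides no additional relaxations. We also quantify how other modifications fail and describe the larger freedom available with one input.

That positive real substitutions preserve stability is classical; see [8], [9] for their use in control. Our contribution is the converse, for which we know of no earlier result. It differs from simultaneous stabilization [10], which asks whether two sets of stabilizing controllers intersect. Our proof combines the view of a transfer function as a curve [11] with Kimura's pole assignment method [12].

With one input, gains are affine coordinates on the characteristic polynomial [13], so relaxations correspond to linear maps that preserve stability. Borcea and Brändén [14] characterized such maps on complex polynomials. Their generators were studied by Purbhoo [15] and classified by Wei [16], who obtained second-order differential operators. We need to preserve only *real* Hurwitz polynomials, and this allows generators that act differently on even and odd parts.

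Section II states the problem and Section III describes relaxations by substitution. Section IV contains the main results, Section V gives an example, and Section VI concludes. The technical lemmas are proved in the appendices.

*Notation:* The open right and left half-planes are $\mathbb C_+$ and $\mathbb C_-$, and $\operatorname{spec}A$ is the spectrum of $A$. The real polynomials of degree at most $k$ form the space $\mathbb R_k[s]$. The monic Hurwitz polynomials of degree $k$ form the set $\mathcal H_k$. Distances between pairs of matrices are measured in the Frobenius norm.

## II. Problem Formulation

Consider the plant

$$\dot x=Ax+Bu,\qquad y=Cx, \tag{1}$$

with $x(t)\in\mathbb R^n$, $u(t)\in\mathbb R^m$, and $y(t)\in\mathbb R^p$. Its transfer function and its set of stabilizing gains are

$$T(s):=C(sI-A)^{-1}B,\qquad \mathcal S:=\{K\in\mathbb R^{m\times p}\mid A-BKC\text{ is Hurwitz}\}.$$

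The setting of [6] is $C=I$. We repeatedly use the identity

$$\det(sI-A+BKC)=\det(sI-A)\,\det(I+KT(s)). \tag{2}$$

*Assumption 1:* The triple $(A,B,C)$ is minimal, $\operatorname{rank}B=m$, and $\operatorname{rank}C=p$.

Remark 1 shows how to remove this assumption.

Let $(\hat A,\hat B,\hat C)$ be a second real system, of arbitrary order, with $m$ inputs and $p$ outputs. Denote its transfer function by $\hat T$ and its set of stabilizing gains by $\hat{\mathcal S}$. We call it a *relaxation* of (1) if

$$\mathcal S\subseteq\hat{\mathcal S}.$$

A family of systems indexed by $t\in[0,1]$ is *nested* if its sets of stabilizing gains are nondecreasing in $t$.

## III. Relaxations by Substitution

We call a real rational function $\phi$ *positive real* if it maps $\mathbb C_+$ into $\mathbb C_+$. If also $\phi(\infty)=\infty$, then $1/\phi$ is the transfer function of a strictly proper passive element. Replacing each integrator in (1) by this element turns $T$ into $T\circ\phi$.

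The choice $\phi(s)=(s+\alpha)/c$ gives

$$(cA-\alpha I,\ cB,\ C),\qquad c>0,\quad\alpha\ge0, \tag{3}$$

which is a discount combined with a change of time scale. Other choices introduce memory. For example, $\phi(s)=s+1/(s+1)$ gives

$$\dot x=Ax+Bu-w,\qquad \dot w=x-w,\qquad y=Cx.$$

The following fact is classical.

*Lemma 1:* Let $(\hat A,\hat B,\hat C)$ be stabilizable and detectable. If $\hat T\equiv0$, or if $\hat T=T\circ\phi$ with $\phi$ positive real, then it is a relaxation of (1).

*Proof:* For $K\in\mathcal S$, the function $T_K:=T(I+KT)^{-1}$ is bounded on $\mathbb C_+$. The closed-loop transfer function of the second system is $0$ or $T_K\circ\phi$, so it is also bounded on $\mathbb C_+$. Its realization is stabilizable and detectable. Hence $\hat A-\hat BK\hat C$ is Hurwitz. ∎

## IV. Theoretical Results

### A. Main Results

Our first result is the converse of Lemma 1.

***Theorem 1:***

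(i) *Let Assumption 1 hold and let $m+p\ge n+2$. A system $(\hat A,\hat B,\hat C)$ is a relaxation of (1) if and only if it is stabilizable and detectable and either $\hat T\equiv0$ or*

$$\hat T=T\circ\phi$$

*for a positive real function $\phi$ with $\phi(\infty)=\infty$.*

(ii) *For all positive integers $n,m,p$ with $m+p\le n+1$, some plant that satisfies Assumption 1 and has $\mathcal S\ne\emptyset$ admits a relaxation not of this form.*

*Proof:* See Section IV-C. ∎

For state feedback, $p=n$ and the condition in (i) reads $m\ge2$.

*Corollary 1:* Under the hypotheses of Theorem 1(i), every relaxation with $\hat T\not\equiv0$ has order at least $n$. Those of order $n$ are exactly the systems (3), up to a change of state coordinates. If $C=\hat C=I$, this change is the identity.

*Proof:* By the Smith–McMillan form, $T\circ\phi$ has McMillan degree $n\deg\phi$. A realization of order at most $n$ is therefore minimal, and $\deg\phi=1$. Thus $\phi(s)=(s+\alpha)/c$ with $c>0$ and $\alpha\ge0$. The claim follows from the uniqueness of minimal realizations. ∎

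*Remark 1:* Theorem 1(i) extends to state feedback for every stabilizable pair with $\operatorname{rank}B\ge2$. For a stabilizable and detectable plant, $\mathcal S$ depends only on $T$. Suppose that $Tu\equiv0$ for a constant vector $u$, and let $K\in\mathcal S$. By (2), $K+tuw^T\in\mathcal S$ for all $t$ and $w$. For any relaxation and any large real $\sigma$, the affine function

$$t\mapsto\det\big(I+\hat T(\sigma)(K+tuw^T)\big)$$

has no real zero and is therefore constant. Since $w$ is arbitrary, $\hat Tu\equiv0$. The same argument applies to rows, so redundant inputs and outputs can be deleted from both systems. What remains of $(sI-A)^{-1}B$ has $\operatorname{rank}B$ inputs and as many outputs as its McMillan degree.

Since $\mathcal S$ is unbounded, one may ask how large a gain is needed to show that a system is not a relaxation. For state feedback, define the plane

$$\mathcal P:=\{(cA-\alpha I,\ cB)\mid c,\alpha\in\mathbb R\}.$$

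***Theorem 2:*** *Let Assumption 1 hold with $C=I$ and $m\ge2$. Fix $\beta>0$ and a compact set $\mathcal C\subset\mathbb R^{n\times n}\times(\mathbb R^{n\times m}\setminus\{0\})$. There is a constant $\kappa$ with the following property. For every $(\hat A,\hat B)\in\mathcal C$ at distance $\epsilon>0$ from $\mathcal P$, some gain with*

$$\|K\|\le\kappa\,\epsilon^{-1/(m-1)} \tag{4}$$

*places all eigenvalues of $A-BK$ in $\operatorname{Re}s<-\beta$ and an eigenvalue of $\hat A-\hat BK$ in $\operatorname{Re}s>\beta$. The exponent cannot be improved when $B=I$.*

*Proof:* See Section IV-D. ∎

We now turn to state feedback with one input. For a controllable pair, the map $K\mapsto\det(sI-A+BK)$ is an affine bijection onto the monic polynomials of degree $n$. By the controller canonical form, every such bijection comes from exactly one pair, which depends smoothly on it.

A $C^1$ family of controllable pairs $(A_t,B_t)$ is therefore specified by its initial pair and a continuous family of linear maps $L_t:\mathbb R_n[s]\to\mathbb R_{n-1}[s]$. The closed-loop polynomial of each fixed gain obeys

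$$\dot\chi=L_t\chi. \tag{5}$$

We call $L_t$ the *velocity* of the family. We identify $\chi$ with the polynomial vector $v=(v_1,v_2)^T$ defined by

$$\chi(s)=v_1(\xi)+s\,v_2(\xi),\qquad\xi=-s^2,$$

and write $v'$ for $dv/d\xi$.

***Theorem 3:*** *Let $m=1$, $C=I$, and $n\ge5$. A $C^1$ family of controllable pairs is nested if and only if its velocity at every time has the form*

$$Lv=-\xi a\,v''-\begin{bmatrix}b&-\xi g\\ f&b+h\end{bmatrix}v'+Nv, \tag{6}$$

*where $a,b,f,g,h$ and the entries of the $2\times2$ matrix $N$ are real polynomials in $\xi$ such that*

$$a,f,g\ge0,\qquad |h-a|\le a+2\sqrt{\xi fg}\qquad\text{for all }\xi>0, \tag{7a}$$

$$b(0)\ge0,\qquad N_{12}(0)\ge0. \tag{7b}$$

*These velocities form a convex cone of dimension 14 which, up to linear isomorphism, does not depend on $n$.*

*Proof:* See Section IV-E. ∎

*Remark 2:* Discounting is $L=d/ds$, with $f=g=2$ and $N_{12}=1$. The heat flow $L=d^2/ds^2$, with $a=h=4$ and $b=2$, is another nested deformation. In both cases the remaining coefficients vanish. For $m\ge2$, Corollary 1 leaves only a two-dimensional cone of velocities, generated by discounting and time scaling.

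### B. Technical Lemmas

We start with a version of Kimura's theorem [12].

*Lemma 2:* Let $(A,B,C)$ be minimal with $\operatorname{rank}B+\operatorname{rank}C>n$. Then $\mathcal S\neq\emptyset$. If also $\operatorname{rank}B\ge2$, then every point of $\mathbb C_-$ is an eigenvalue of $A-BKC$ for some $K\in\mathcal S$.

*Proof:* See Appendix A. ∎

The next lemma is the key step. It shows that stabilizing gains detect every real matrix off the curve traced by $T$.

*Lemma 3:* Let Assumption 1 hold and let $m+p\ge n+2$. Suppose that $Z\in\mathbb R^{p\times m}$ is nonzero and that $Z\ne T(\lambda)$ for all $\lambda\in\mathbb C\setminus\operatorname{spec}A$. Then $\det(I+KZ)=0$ for some $K\in\mathcal S$.

*Proof:* See Appendix B. ∎

We also need a standard fact from linear algebra.

*Lemma 4:* Let $X$ and $Y$ be real linear maps with $\operatorname{rank}X\ge2$. If $Xu$ and $Yu$ are linearly dependent for every $u$, then $Y$ is a scalar multiple of $X$.

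*Proof:* For $Xu\ne0$, write $Yu=\mu(u)Xu$. If $Xu$ and $X\tilde u$ are independent, expanding $Y(u+\tilde u)$ gives $\mu(u)=\mu(\tilde u)$. If they are dependent, compare both with a third vector. Thus $\mu$ is constant on a dense set. ∎

Lemma 5 is an infinitesimal form of Corollary 1.

*Lemma 5:* Let Assumption 1 hold with $C=I$ and $m\ge2$, and let $(E,F)\notin\mathcal P$. Every open real interval contains a point $\lambda\notin\operatorname{spec}A$ such that, for some real $u$, the vectors $x=T(\lambda)u$ and $Ex+Fu$ are linearly independent.

*Proof:* See Appendix C. ∎

Finally, nestedness can be checked on the smooth part of the stability boundary.

*Lemma 6:* Let $m=1$, $C=I$, and $n\ge2$. A $C^1$ family of controllable pairs is nested if and only if its velocity $L$ at every time satisfies

$$L[sq](0)\ge0\qquad\text{for all }q\in\mathcal H_{n-1}, \tag{8a}$$

$$\operatorname{Im}\Big(L[(s^2+\omega^2)q](i\omega)\ \overline{q(i\omega)}\Big)\ge0\qquad\text{for all }q\in\mathcal H_{n-2},\ \omega>0. \tag{8b}$$

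*Proof:* See Appendix D. ∎

### C. Proof of Theorem 1

*Part (i).* Sufficiency is Lemma 1. Conversely, let $\mathcal S\subseteq\hat{\mathcal S}$. By Lemma 2, $\hat{\mathcal S}$ is nonempty, so the second system is stabilizable and detectable. Assume that $\hat T\not\equiv0$. Being strictly proper, $\hat T$ is then nonconstant.

For all large real $\sigma$, we have $\sigma\notin\operatorname{spec}\hat A$ and $\hat T(\sigma)\ne0$. Identity (2) for the second system gives $\det(I+K\hat T(\sigma))\ne0$ for every $K\in\mathcal S$. Lemma 3 therefore yields $\lambda_\sigma\in\mathbb C$ with

$$\hat T(\sigma)=T(\lambda_\sigma). \tag{9}$$

We next show that $\lambda_\sigma$ is a real rational function of $\sigma$. Transposing both systems transposes all gains, so we may assume $p\ge m$. Then $p>n-p$. The linear map that sends $w$ to $w^TCA$ modulo the row space of $C$ thus has a nontrivial kernel. Choose real vectors $w\ne0$ and $\tilde w$ with $w^TCA=\tilde w^TC$. Then

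$$s\,w^TT(s)=w^TCB+\tilde w^TT(s).$$

By controllability, $w^TT(s)u_0\not\equiv0$ for some real $u_0$. Hence

$$\Psi(Z):=\frac{w^TCBu_0+\tilde w^TZu_0}{w^TZu_0}$$

satisfies $\Psi(T(\lambda))=\lambda$ for all but finitely many $\lambda$. Since $\hat T$ takes each value only finitely often, $\lambda_\sigma$ avoids these exceptions for large $\sigma$. Thus $\phi:=\Psi\circ\hat T$ is a real rational function, and (9) implies $\hat T=T\circ\phi$ identically.

The function $T$ has a pole at each eigenvalue of $A$. At every other finite point, Sylvester's inequality gives $\operatorname{rank}T\ge m+p-n>0$. Therefore $\hat T(\infty)=0$ forces $\phi(\infty)=\infty$.

Suppose that $\phi$ is not positive real. As $\phi$ is an open map, there is $s_0\in\mathbb C_+$ with $\phi(s_0)\in\mathbb C_-$. We may take $s_0\notin\operatorname{spec}\hat A$ and $\phi(s_0)\notin\operatorname{spec}A$. Since $m\ge n+2-p\ge2$, Lemma 2 provides $K\in\mathcal S$ with a closed-loop eigenvalue at $\phi(s_0)$. By (2),

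$$\det(I+K\hat T(s_0))=\det\big(I+KT(\phi(s_0))\big)=0.$$

Hence $s_0$ is an eigenvalue of $\hat A-\hat BK\hat C$, which contradicts $K\in\hat{\mathcal S}$.

*Part (ii).* For $n\ge2$, set $\ell(s)=(1,s,\dots,s^{p-1})^T$ and $r(s)=(1,s,\dots,s^{m-1})^T$. Take minimal realizations of

$$T(s)=\frac{\ell(s)\,r(s)^T}{(s+1)^n},\qquad \hat T(s)=\frac{\ell(s+1)\,r(s+1)^T}{(s+2)^n+1}.$$

Both functions are strictly proper because $m+p-2<n$. Both have rank one and first numerator entry $1$, so their pole polynomials are the displayed denominators. The rows of $T$ are independent over $\mathbb R$, as are its columns. Thus Assumption 1 holds, and $0\in\mathcal S$.

The two closed-loop polynomials are

$$\chi_K(s)=(s+1)^n+r(s)^TK\ell(s)\qquad\text{and}\qquad\chi_K(s+1)+1.$$

If $\chi_K$ is Hurwitz, each linear factor of $\chi_K(s+1)$ has modulus greater than one for $\operatorname{Re}s\ge0$. The second polynomial is then Hurwitz, so we have a relaxation. However, $\hat T_{11}$ has simple poles, whereas $(T\circ\phi)_{11}=(\phi+1)^{-n}$ is an $n$th power.

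For $n=1$, take $T=1/s$ and $\hat T=1/(s+1)^2$. Every $K>0$ stabilizes both, and $\phi=(s+1)^2$ is not positive real. ∎

### D. Proof of Theorem 2

Replace $A$ by $A+\beta I$ and each $\hat A$ by $\hat A-\beta I$. This changes neither $\mathcal P$ nor the distances. It remains to find $K\in\mathcal S$ that satisfies (4) and gives $\hat A-\hat BK$ an eigenvalue in $\mathbb C_+$.

Suppose that, for each positive integer $k$, the constant $\kappa=k$ fails for a pair $(\hat A_k,\hat B_k)$ at distance $\epsilon_k>0$ from $\mathcal P$. Passing to a subsequence, let these pairs converge to $(\hat A,\hat B)$.

If the limit is outside $\mathcal P$, then $(\hat A-I,\hat B)$ is not a relaxation, by Corollary 1. Some $K\in\mathcal S$ therefore gives $\hat A-\hat BK$ an eigenvalue with real part at least one. This single gain works for all large $k$, which is a contradiction.

Otherwise $\epsilon_k\to0$. Write

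$$(\hat A_k,\hat B_k)=(c_kA-\alpha_kI,\ c_kB)+\epsilon_k(E_k,F_k),$$

where $(E_k,F_k)$ is a unit vector orthogonal to $\mathcal P$. Along a subsequence, $(c_k,\alpha_k,E_k,F_k)\to(c,\alpha,E,F)$ with $c\ne0$ and $(E,F)\notin\mathcal P$.

By Lemma 5, choose $\sigma>0$ and $u$ such that $\lambda=(\sigma+\alpha)/c\notin\operatorname{spec}A$ and the vectors

$$x=T(\lambda)u,\qquad z=-(Ex+Fu)/c$$

are independent. Set $x_k=(\sigma I-\hat A_k)^{-1}\hat B_ku$. Then $x_k\to x$ and

$$Ax_k+Bu=\theta_kx_k+\epsilon_kz_k, \tag{10}$$

where $\theta_k=(\sigma+\alpha_k)/c_k\to\lambda$ and $z_k=-(E_kx_k+F_ku)/c_k\to z$. Any gain with $Kx_k=-u$ makes $\sigma$ an eigenvalue of $\hat A_k-\hat B_kK$. We construct such a gain in $\mathcal S$.

The analytic map $(\mu,\tilde u)\mapsto T(\mu)\tilde u$, restricted to $\mu<-\|A\|$, has a range that spans $\mathbb R^n$. The preimage of any proper subspace is therefore nowhere dense. We can thus successively choose

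$$v_j=T(\mu_j)u_j,\qquad\mu_j<0,\qquad j=1,\dots,n-m,$$

so that their span $V$ is complementary to $\operatorname{im}B$ and meets $\operatorname{span}\{x,z\}$ trivially. Complete $v_1,\dots,v_{n-m},x,z$ to a basis with vectors $e_3,\dots,e_m$. Replacing $x,z$ by $e_1=x_k$, $e_2=z_k$ gives uniformly well-conditioned bases for large $k$.

Let $\rho=\epsilon_k^{-1/(m-1)}$, and write

$$(s+1)^m=(s-\theta_k)q(s)+(\theta_k+1)^m,\qquad q(s)=s^{m-1}+\sum_{j=0}^{m-2}q_js^j.$$

The coefficients $q_j$ are bounded in $k$. Define a linear map $M$ on $\mathbb R^n/V$ by

$$\begin{aligned}Me_1&=\theta_ke_1+\epsilon_ke_2,\\ Me_j&=\rho\,e_{j+1},\qquad 2\le j<m,\\ Me_m&=-\rho(\theta_k+1)^me_1-\sum_{j=0}^{m-2}q_j\,\rho^{\,j+2-m}e_{j+2}.\end{aligned}$$

Then $q(M)e_2=-\rho^{m-1}(\theta_k+1)^me_1$, and hence $(M+I)^me_1=0$. Since $e_1$ is cyclic, all eigenvalues of $M$ equal $-1$. Moreover, $\|M\|=O(\rho)$.

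Set $Kv_j=-u_j$ and $Ke_1=-u$. For $j\ge2$, define $Ke_j$ by

$$(A-BK)e_j=Me_j\pmod V.$$

This is possible because $B$ induces a fixed isomorphism onto $\mathbb R^n/V$. By (10), the same relation holds for $j=1$. Thus $A-BK$ has eigenvalues $\mu_j$ on $V$ and $-1$ on the quotient, while $\|K\|=O(\rho)$. This contradicts the choice of the sequence and proves (4).

For sharpness, let $B=\hat B=I$ and $\hat A=A+\delta E$, where $E$ is a fixed nonscalar matrix of unit norm. The distance from $\mathcal P$ is proportional to $\delta>0$. Suppose that $A-K$ is Hurwitz and that $\hat A-K$ has an eigenvalue $s_0$ with $\operatorname{Re}s_0>\beta$. Expanding the resolvent of a Schur form of $A-K$ in powers of its nilpotent part gives

$$1\le\delta\,\|(s_0I-A+K)^{-1}\|=O\big(\delta(1+\|K\|)^{n-1}\big).$$

Since $m=n$, this matches (4). ∎

### E. Proof of Theorem 3

By Lemma 6, we must show that (8) is equivalent to (6)–(7). By homogeneity and continuity, (8) extends from $\mathcal H_k$ to the closure $\mathcal K_k$ of its positive multiples. This closure contains every polynomial in $\mathbb R_k[s]$ with nonnegative coefficients and no zeros in $\mathbb C_+$, because missing degrees can be supplied by factors $1+\delta s$ with $\delta\to0$.

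*Step 1: $L$ is a differential operator.* Assume (8b), fix $\omega>0$, and define

$$\Lambda(r):=L[(s^2+\omega^2)^2r](i\omega),\qquad r\in\mathbb R_{n-4}[s].$$

For $r\in\mathcal K_{n-4}$ and $\mu\in\mathbb R$, substitute $q=(s^2+\omega^2+\delta(\mu+s))r$ in (8b). Dividing by $\delta$ and letting $\delta\downarrow0$ gives

$$\operatorname{Im}\big(\Lambda(r)\,\overline{r(i\omega)}\,(\mu-i\omega)\big)\ge0.$$

As $\mu$ is arbitrary, $\Lambda(r)\overline{r(i\omega)}$ is real and nonpositive. Since $\mathcal K_{n-4}$ has nonempty interior, this product is real for all $r\in\mathbb R_{n-4}[s]$.

For $n\ge5$, the map $r\mapsto r(i\omega)$ has real rank two. Lemma 4 therefore gives

$$\Lambda(r)=-2\xi a(\xi)\,r(i\omega),\qquad\xi=\omega^2,$$

for some $a(\xi)\ge0$.

Now divide $\chi$ by $(s^2+\omega^2)^2$. The remainder is determined linearly by $v(\xi)$ and $v'(\xi)$. The value of the quotient at $i\omega$ corresponds to $v''(\xi)/2$. Hence

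$$Lv=-\xi a\,v''-Mv'+Nv \tag{11}$$

for $\xi>0$, with real $2\times2$ matrices $M(\xi)$ and $N(\xi)$. Substituting $\chi=1,s,\dots,s^4$ shows that $N$, $M$, and $\xi a$ are polynomial. Name the entries of $M$ as in (6). At this stage, $a$ and $g$ may have a simple pole at zero.

*Step 2: The inequalities.* Let $L$ have the form (11) with $a\ge0$, and let $w$ be the vector associated with $q$. At $\xi=\omega^2$, the vector associated with $(s^2+\omega^2)q$ satisfies $v=0$, $v'=-w$, and $v''=-2w'$. Thus (8b) becomes

$$2\xi a\det[w,w']+fw_1^2+hw_1w_2+\xi gw_2^2\ge0. \tag{12}$$

For a real Hurwitz polynomial $q$, the phase $\vartheta(\omega)=\arg q(i\omega)$ obeys Rantzer's inequality [17],

$$\frac{d\vartheta}{d\omega}\ge\frac{|\sin2\vartheta|}{2\omega}.$$

One can verify it on linear and quadratic factors and then use the subadditivity of $|\sin(\cdot)|$. In terms of $w$, it reads

$$2\xi\det[w,w']\ge|w_1w_2|-w_1w_2.$$

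Equality holds for $q=q_0+q_1s$ and for $q=q_1s+q_2s^2$ with nonnegative coefficients. For these polynomials, the vectors $\pm w(\xi)$ cover $\mathbb R^2$. Therefore (12) holds for all admissible $q$ if and only if

$$fw_1^2+(h-a)w_1w_2+a|w_1w_2|+\xi gw_2^2\ge0\qquad\text{for all }w\in\mathbb R^2.$$

This is equivalent to (7a).

Next, $\mathcal K_{n-1}$ contains the monomials, and all its elements have nonnegative coefficients. So (8a) says that $L[s^k](0)\ge0$ for $1\le k\le n$. For $k=1,2,3,4$, these values are

$$N_{12}(0),\qquad b(0),\qquad-(\xi g)|_{\xi=0},\qquad-2(\xi a)|_{\xi=0},$$

and they vanish for $k\ge5$. Given (7a), condition (8a) holds exactly when $a$ and $g$ are polynomials and (7b) holds. This proves the characterization.

*Step 3: The dimension.* The velocities form a convex cone because (8) is linear in $L$. With $j=\lfloor k/2\rfloor$ and all coefficients evaluated at $\xi=-s^2$, formula (6) gives

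$$s^{-k}L[s^k]=\begin{cases}s^{-2}\big(j(j-1)a+jb\big)+N_{11}+s^{-1}jf+sN_{21},&k\text{ even},\\[2pt] s^{-2}\big(j(j-1)a+j(b+h)\big)+N_{22}+s^{-1}(jg+N_{12}),&k\text{ odd}.\end{cases}$$

The map $L$ takes values in $\mathbb R_{n-1}[s]$ exactly when the coefficient of $s^l$ in this expression vanishes for all $0\le k\le n$ with $k+l\ge n$.

For odd $l$, this coefficient is affine in $j$ on each parity class of $k$. For even $l$, it is at most quadratic on each class, with the same quadratic term. For odd $l\ge3$, there are two zeros in each class. For even $l\ge4$, there are three in one class and two in the other. Hence all terms with $l\ge3$ vanish, which means

$$\deg a,b,h\le2,\qquad\deg f,g,N_{11},N_{12},N_{22}\le1,\qquad\deg N_{21}\le0.$$

This leaves 20 coefficients, subject to six independent equations:

- The three equations for $l=2$ determine the quadratic coefficient of $b$ and the linear coefficients of $N_{11}$ and $N_{22}$.
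- The two equations for $l=1$ determine $N_{21}$ and the linear coefficient of $N_{12}$.
- The equation for $l=0$ determines one of $N_{11}(0)$ and $N_{22}(0)$.

The other 14 coefficients are free. Conditions (7) involve only free coefficients and do not depend on $n$. They hold in a neighborhood of

$$a=h=1+\xi^2,\qquad f=g=1+\xi,\qquad b(0)=N_{12}(0)=1.$$

The cone therefore has dimension 14. ∎

## V. An Example

Consider the linearized inverted pendulum of [6] with an adjustable gravity parameter,

$$\ddot\theta=\gamma\theta+u.$$

Under $u=-k_1\theta-k_2\dot\theta$, the stabilizing set is $\{k_1>\gamma,\ k_2>0\}$. Lowering gravity is thus a relaxation, although it is not a discount.

Now take two uncoupled copies, each with its own torque, so that $\theta,u\in\mathbb R^2$. By Corollary 1, lowering gravity is no longer a relaxation. To see this directly, let

$$u=-\begin{bmatrix}1&1\\-1&1-k\end{bmatrix}\theta-\begin{bmatrix}1&1\\-3-k&3\end{bmatrix}\dot\theta.$$

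For $\gamma=1-\epsilon$, the closed-loop characteristic polynomial is

$$(s+1)^4+\epsilon(2s^2+4s-k)+\epsilon^2.$$

At full gravity, all four poles equal $-1$ for every $k$. For $\epsilon>0$ and $k>\epsilon+1/\epsilon$, the constant term is negative and the closed loop is unstable. A gain of size $O(1/\epsilon)$ thus exposes the failure, in agreement with Theorem 2.

## VI. Concluding Remarks

For multi-input state feedback, the inclusion of stabilizing sets used in [6] characterizes discounting among systems of the same order, up to time scaling. Allowing additional states yields exactly the positive real substitutions. Other deformations may still be useful in algorithms, but any that retain a nonzero transfer function must discard some solutions of the original problem. With one input, discounting is one ray in an explicit cone of nested deformations.

The threshold $m+p\ge n+2$ is sharp as a statement about all plants. We have not determined how far it can be lowered for generic plants. The constant in Theorem 2 comes from compactness, and an explicit bound also remains open.

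## Appendix A: Proof of Lemma 2

In this proof, $m=\operatorname{rank}B$ and $p=\operatorname{rank}C$. We use induction on $n-m$. If $m=n$, then $BK$ is arbitrary, and both claims follow from pole placement for the observable pair $(C,A)$.

Let $m<n$, and consider the vectors $v=(\lambda I-A)^{-1}Bu$ with $\lambda<-\|A\|$. Some such $v$ lies outside $\operatorname{im}B$, since otherwise $\operatorname{im}B$ would be $A$-invariant. At that point, the differential of $(\lambda,u)\mapsto v$ has range

$$(\lambda I-A)^{-1}(\operatorname{im}B+\mathbb Rv).$$

These vectors therefore include a real manifold of dimension $m+1$. On the other hand, with kernels taken over $\mathbb C$, the set

$$\mathcal X:=\operatorname{im}B\ \cup\ \ker C\ \cup\ \bigcup_{\mu\in\mathbb C}(A-\mu I)\ker C$$

lies in an algebraic set of dimension at most $\max\{m,n-p+1\}=m$. We can thus choose $v\notin\mathcal X$.

Take $K_0$ with $K_0Cv=-u$, and let $\Pi$ be the quotient map of the output space by $\mathbb RCv$. Every gain $K_0+K_1\Pi$ makes $v$ a closed-loop eigenvector with eigenvalue $\lambda<0$. The triple $(A-BK_0C,B,\Pi C)$ induces a controllable system on $\mathbb R^n/\mathbb Rv$, with input rank $m$ and output rank $p-1$.

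This system is also observable. An unobservable eigenvector would have a nonzero representative $x\in\ker C$ with $(A-\mu I)x\in\mathbb Cv$. That contradicts either the observability of $(C,A)$ or $v\notin\mathcal X$. The induction hypothesis now supplies $K_1$. ∎

## Appendix B: Proof of Lemma 3

For $\lambda\in\mathbb C$, let $U(\lambda)$ be the subspace of all $u\in\mathbb C^m$ for which

$$(\lambda I-A)x=Bu,\qquad Cx=Zu \tag{13}$$

has a solution $x$. Each $U(\lambda)$ is a proper subspace. For $\lambda\notin\operatorname{spec}A$, it equals $\ker(T(\lambda)-Z)$. For $\lambda\in\operatorname{spec}A$, controllability gives $\operatorname{im}B\not\subseteq\operatorname{im}(\lambda I-A)$.

We claim that some real $u$ satisfies

$$Zu\ne0,\qquad u\notin U(\lambda)\quad\text{whenever }\operatorname{Re}\lambda\ge0. \tag{14}$$

Suppose first that $T-Z$ has rank at least two over $\mathbb R(s)$. Then all but finitely many $U(\lambda)$ have dimension at most $m-2$. The union of all the $U(\lambda)$ lies in an algebraic set of dimension at most $m-1$, so a generic real $u$ satisfies (14).

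Otherwise $T-Z$ has rank one. Write

$$T(s)-Z=\frac{\ell(s)\,r(s)^T}{d(s)},$$

where $\ell$ and $r$ are real polynomial vectors, the entries of $r$ have no common zero, and $\ell$ does not vanish at any zero of $d$. Then $d$ divides $\det(sI-A)$. Since $T-Z$ is proper,

$$\deg\ell+\deg r\le\deg d\le n\le m+p-2. \tag{15}$$

The entries of $r$ are linearly independent. Indeed, $r^Tu\equiv0$ gives $Tu\equiv Zu$, hence $Tu\equiv0$ by strict properness, and hence $u=0$ by Assumption 1. The entries of $\ell$ are independent for the same reason. Thus $\deg r\ge m-1$ and $\deg\ell\ge p-1$, and (15) forces $\deg r=m-1$.

It follows that $u\mapsto r^Tu$ is an isomorphism from $\mathbb R^m$ onto $\mathbb R_{m-1}[s]$. In particular, $r^Tu$ is Hurwitz for all $u$ in a nonempty open set. For all but finitely many $\lambda$,

$$U(\lambda)=\{u\mid r(\lambda)^Tu=0\}.$$

Choose $u$ in this open set, outside $\ker Z$ and the finitely many exceptional subspaces. This proves (14).

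Take $K_0$ with $K_0Zu=-u$, and let $\Pi$ be the quotient map of $\mathbb R^p$ by $\mathbb RZu$. The triple $(A-BK_0C,B,\Pi C)$ is controllable. If $x$ is an unobservable eigenvector with eigenvalue $\lambda$, then $Cx$ is a multiple of $Zu$. This multiple is nonzero because $(C,A)$ is observable. After scaling, $x$ solves (13), so $\lambda\in\mathbb C_-$ by (14). The triple is therefore detectable.

Factor out its unobservable subspace, of dimension $k$. The result is a minimal system of order $n-k$, with input rank at least $m-k$ and output rank $p-1\ge1$. Since

$$(m-k)+(p-1)>n-k,$$

Lemma 2 provides a stabilizing gain $K_1$. Then $K=K_0+K_1\Pi$ belongs to $\mathcal S$ and satisfies $(I+KZ)u=0$. ∎

## Appendix C: Proof of Lemma 5

Suppose that the claim fails on an interval. Since $T(\lambda)$ has rank $m\ge2$, Lemma 4 gives

$$ET+F=\mu T$$

on that interval, away from the poles of $T$. The scalar function $\mu$ is a ratio of entries, so it is rational and the identity holds for all $s$.

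Multiplying on the right by $(I+KT)^{-1}$ gives

$$(E-FK)T_K+F=\mu T_K,\qquad T_K=(sI-A+BK)^{-1}B.$$

For any given point of $\mathbb C$, pole placement provides $K$ for which $T_K$ is finite and nonzero there. Thus $\mu$ has no finite poles. Since $T(s)=B/s+O(s^{-2})$ at infinity, $\mu(s)=cs-\alpha$ for some real $c$ and $\alpha$.

Using $sT=AT+B$, we obtain

$$(E-cA+\alpha I)\,T+(F-cB)\equiv0.$$

Letting $s\to\infty$ gives $F=cB$. Controllability then gives $E=cA-\alpha I$, contrary to $(E,F)\notin\mathcal P$. ∎

## Appendix D: Proof of Lemma 6

The family is nested exactly when (5) leaves $\mathcal H_n$ forward invariant. Along (5), a simple root $s_0$ moves with velocity

$$-\frac{(L_t\chi)(s_0)}{(d\chi/ds)(s_0)}.$$

Conditions (8) say that this velocity has nonpositive real part at the imaginary-axis roots of $sq$ and $(s^2+\omega^2)q$, with $q$ Hurwitz. Invariance of $\mathcal H_n$ implies invariance of its closure. Hence (8) is necessary for $t<1$, and for $t=1$ by continuity.

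Conversely, assume (8) and replace $L_t$ by $L_t+\delta\,d/ds$ with $\delta>0$. At boundary polynomials of these two types, the imaginary-axis roots now move strictly to the left. A solution that starts in $\mathcal H_n$ cannot first reach the boundary at such a polynomial, since it would have had a root in $\mathbb C_+$ just before.

Every other boundary polynomial is divisible by one of

$$s^2,\qquad s(s^2+\omega^2),\qquad(s^2+\omega_1^2)(s^2+\omega_2^2).$$

These polynomials lie in three polynomial images of $\mathbb R^{n-2}$. For a fixed initial time, the initial conditions whose solutions meet them lie in $C^1$ images of sets of dimension $n-1$. They therefore have measure zero.

Thus almost every solution that starts in $\mathcal H_n$ stays there. By continuity in the initial condition and in $\delta$, the transition maps of (5) send $\mathcal H_n$ into its closure. These maps are affine bijections, so the images are open. The interior of the closure of $\mathcal H_n$ is $\mathcal H_n$, as one sees by shifting all roots to the right. This proves invariance. ∎
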